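\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newenvironment{proof}{\par\noindent Proof.\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exponent $3/4$ for time-averaged convergence of single agents in the asymmetric phase of the continuum time Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best polynomial rate of convergence that single agents of the continuum time Minority Game can have uniformly in the number $N$ of agents. The game has two strategies per agent, any $\alpha>\alpha_c$, and initial scores of bounded mean square; $N$ tends to infinity before time does. We take the total variation distance between the law of a score and its stationary law, and average it over the agents that are not close to freezing and over the time interval $[0,t]$. For every state-dependent noise intensity bounded above and below, this average is at least $ct^{-3/4}$. For constant intensity it is at most $Ct^{-3/4}$. Hence the rate $t^{-1}$ stated by Ortisi cannot hold uniformly in $N$, even for one agent at a time.
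\end{abstract}

\section{Introduction}

In the Minority Game (MG) \cite{CZ}, agents repeatedly choose between two actions and try to end up on the less crowded side. We ask how fast their behavior becomes stationary in the continuum time description of the game.

We use the notation of \cite{MC,O}. There are $N$ agents and $P=\lfloor\alpha N\rfloor$ values $\mu$ of the public information. Agent $i$ holds two strategies, whose entries $a^\mu_{\pm,i}$ are independent fair signs. Put
$$
\xi_i^\mu=\frac{a^\mu_{+,i}-a^\mu_{-,i}}2,\qquad \Theta^\mu=\sum_{i=1}^N\frac{a^\mu_{+,i}+a^\mu_{-,i}}2,
$$
and write a bar for the average over $\mu$. Agent $i$ plays strategy $+$ with probability $(1+\tanh y_i)/2$. At learning rate $\Gamma<\infty$, the score differences $y_i$ obey
\begin{equation}\label{sde}
dy_i=-\Big(\overline{\xi_i\Theta}+\sum_jJ_{ij}\tanh y_j\Big)dt+A_i(y)\,dW,\qquad AA^\top=2\theta(y)J,
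\end{equation}
where $J_{ij}=\overline{\xi_i\xi_j}$ and $\theta(y)=\Gamma\sigma^2(y)/(2\alpha N)$. In \cite{MC} the volatility $\sigma^2$ is a constant, while in \cite{O} it is a function of $y$. We consider any weak solution, and assume that
\begin{equation}\label{ass}
0<\theta_-\le\theta(y)\le\theta_+,\qquad |y(0)|^2\le R^2N,
\end{equation}
with $\theta_\pm$ and $R$ independent of $N$. The function $\theta$ and the point $y(0)$ may depend on the strategies. We denote by $\nu_i(t)$ the law of $y_i(t)$ for fixed strategies.

Let $m$ minimize $H(x)=\overline{(\Theta+\sum_i\xi_ix_i)^2}$ over $[-1,1]^N$, and let $v_i=-\overline{\xi_i\Theta}-(Jm)_i$. The picture obtained in the physics literature for the asymmetric phase $\alpha>\alpha_c=0.3374\ldots$ is as follows \cite{CM,CMZ,MC}. Agents with $v_i\ne0$ freeze, and their scores grow like $v_it$. For constant $\theta$, an agent with $|m_i|<1$ has the stationary law
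\begin{equation}\label{pi}
\pi_i(dr)\propto\exp\big(-(\log\cosh r-m_ir)/\theta\big)\,dr .
\end{equation}
No rate of convergence is proved there.

Using a theorem of Veretennikov \cite{Ve}, Ortisi \cite{O} states that the law of the whole vector $y(t)$ converges in total variation to an invariant measure. The bound from which his waiting time is derived is essentially $(1+|y(0)|^2)/(1+t)$ for large $N$. This statement needs a correction. Frozen agents exclude an invariant probability measure for $y$ (Corollary \ref{noinv}); the quantities $\overline{\xi_i\Theta}$, which \cite[Lemma 2.3]{O} treats as vanishing, have limiting variance $1/(4\alpha)$. The question of a polynomial rate still makes sense for each unfrozen agent. One may even hope to remove the prefactor, which is of order $N$ for the finite asymmetric initial conditions of \cite{O}.

We show that this is possible in time average, at least for constant noise, but only with the exponent $3/4$. Fix a small $\gamma>0$ and set
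\begin{equation}\label{D}
B=\{i:|m_i|\le1-\gamma\},\qquad D(t)=\frac1N\sum_{i\in B}|\nu_i(t)-\pi_i|,
\end{equation}
where $|\nu-\pi|=\sup_O|\nu(O)-\pi(O)|$. For $\alpha>\alpha_c$, constant $\theta$ and every fixed large $t$, we prove that
$$
c\,t^{-3/4}\le\frac1t\int_0^tD(s)\,ds\le C\,t^{-3/4}
$$
with probability tending to one as $N\to\infty$. The lower bound holds for every $\theta(y)$ satisfying (\ref{ass}), whatever the limit laws $\pi_i$ are in that case.

The following heuristic explains the exponent. At time $t$, a fraction $t^{-1/2}$ of the agents is so close to the freezing threshold that their scores still diffuse. The mean strategy of each of them is off by about $t^{-1/2}$. Through couplings of size $N^{-1/2}$ and of random sign, they exert a field of size $(t^{-1/2}\cdot t^{-1})^{1/2}=t^{-3/4}$ on everybody else. The agents in $B$ would relax exponentially fast in isolation, so their slow convergence is entirely due to the interaction.

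The closest rigorous work we know concerns dimension-free convergence of local statistics of reflected Brownian motions. Banerjee and Brown \cite{BB} prove stretched exponential and polynomial upper bounds, and leave lower bounds open. They rely on a monotonicity that the signs of $J$ destroy. Our upper bound instead uses an entropy identity modeled on the energy estimates for convex gradient flows \cite{AGS}, together with Stein's method \cite{St}.

Section \ref{prel} collects the properties of the random strategies and some first estimates on the scores. Section \ref{conv} proves the two bounds and deduces the waiting time. Section \ref{concl} lists what remains open, and the Appendix states the results we quote.

\section{Preliminaries}\label{prel}

Throughout, $\alpha>\alpha_c$ is fixed. The symbols $\pr,\mathbb E$ refer to the strategies and to auxiliary variables, and ``whp'' means with $\pr$-probability tending to one as $N\to\infty$. The symbols $\Pr,\E$ refer to the noise in (\ref{sde}). Positive constants $c,C$ depend only on $\alpha,\theta_\pm,R$ and $\gamma$.

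Let $X=(\xi_i^\mu/\sqrt P)$ be the $P\times N$ matrix with columns $X_i$, so that $J=X^\top X$ and $|X_i|\le1$. It is standard that $\|X\|\le C$ whp \cite{V}. A subscript $K$ restricts a vector or the columns of $X$ to the set $K$; restricted vectors are extended by zero when needed. We write $|\cdot|_1$ for the $\ell^1$ norm. Deleting the $k$ largest entries of a vector $x$ leaves Euclidean norm at most $|x|_1/\sqrt k$.

Let $g$ be a standard normal variable, and let $\zeta>0$ solve $\zeta^2+\mathbb E\min(g^2,\zeta^2)=\alpha$. Put $n_*=\pr(|g|<\zeta)$ and
$$
G_*=\frac{\alpha-n_*}\zeta=\zeta(2-n_*)-\sqrt{2/\pi}\,e^{-\zeta^2/2}.
$$
The last expression has derivative $2-n_*>0$ in $\zeta$, and $\alpha_c$ is the value of $\alpha$ at which it vanishes. Thus $G_*>0$ and $n_*<\alpha$.

The first lemma is the replica solution of \cite{CMZ}. We need it for $\pm1$ strategies, and derive it by the Gaussian comparison method of \cite{TOH,OT}. Let $[r]$ be the point of $[-1,1]$ nearest to $r$.

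\begin{lem}\label{static}
In probability, $H(m)/N\to G_*^2/(2\alpha)$, and the empirical laws of the $m_i$ and of the $|v_i|$ converge weakly to the laws of $[g/\zeta]$ and of $\frac{G_*}{2\alpha}(|g|-\zeta)_+$.
\end{lem}
\begin{proof}
Given $\xi$, the $\Theta^\mu$ are independent, and $\Theta^\mu$ is a sum of $\#\{i:\xi_i^\mu=0\}$ fair signs. By the central limit theorem in quadratic transport distance, there is a standard Gaussian vector $g^0$, independent of $\xi$, with $\mathbb E|\Theta/\sqrt{N/2}-g^0|^2=o(N)$. For independent standard normals $g_1,\dots,g_N$ put
$$
F(x)=\frac{\sqrt{2PH(x)}}N,\qquad G(x)=\sqrt{\frac PN\Big(1+\frac{|x|^2}N\Big)}-\frac1N\sum_ig_ix_i .
$$
Let $T\subset[-2,2]^N$ be deterministic and compact, with $\mathbb E\min_TG$ bounded below by a positive constant. Apply Theorem \ref{OTthm} to the matrix $(g^0,\sqrt2\,\xi)$ and the set $\{(\sqrt N,x)/\sqrt{5N}:x\in T\}$. This gives, in probability,
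\begin{equation}\label{comp}
\min_TF\ge\mathbb E\min_TG-o(1),\quad\mbox{with equality if $T$ is convex.}
\end{equation}

The minimizer of $G$ on the cube $[-1,1]^N$ is $\hat m_i=[g_i/\zeta_N]$, where $\zeta_N^2+N^{-1}\sum_i\min(g_i^2,\zeta_N^2)=P/N$. Hence $\zeta_N\to\zeta$, and $G(\hat m)\to\alpha/\zeta-\mathbb E\,g[g/\zeta]=G_*$. So $F(m)\to G_*$, which is the first claim.

By strong convexity, $G(x)\ge G(\hat m)+c|x-\hat m|^2/N$ on the cube. Let $f$ be Lipschitz and $\varepsilon>0$. Let $T$ be the part of the cube where $|N^{-1}\sum f(x_i)-\mathbb Ef([g/\zeta])|\ge\varepsilon$. Then $\liminf\mathbb E\min_TG>G_*$, and (\ref{comp}) shows that $m\notin T$ whp. This gives the law of the $m_i$.

For $0<b\le1$ let $U=\{x\in[-1,1]^N:|x|_1\le bN\}$, and let $T_s=[-1,1]^N+sU$. For small $s>0$, whp,
$$
\min_{T_s}F=F(m)-s\max_{x\in U}\ip{\nabla F(m)}{x}+O(s^2).
$$
Here ``$\ge$'' follows from convexity and the optimality of $m$, and ``$\le$'' from expanding the quadratic function $F^2$ at $m$. The same formula holds for $G$ at $\hat m$. Use (\ref{comp}) for $T_s$, and let $N\to\infty$ and then $s\to0$. The maxima over $U$ for $\nabla F(m)$ and for $\nabla G(\hat m)$ then have the same limit. These maxima are the integrals over $[0,b]$ of the decreasing rearrangements of
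$$
N|\partial_iF(m)|=\frac{2P|v_i|}{NF(m)}\qquad\mbox{and}\qquad N|\partial_iG(\hat m)|=(|g_i|-\zeta_N)_+ .
$$
Since $b$ is arbitrary, the two families have the same limiting law.
\end{proof}

In particular, the instantaneous volatility $\sigma^2(y)=H(\tanh y)+\sum_iJ_{ii}(1-\tanh^2y_i)$ lies whp between $cN$ and $CN$ for all $y$. It is therefore covered by (\ref{ass}).

Define
$$
d_i=1-|m_i|,\qquad\lambda_i=d_i+|v_i| .
$$
The optimality of $m$ gives $d_iv_i=0$ and $m_iv_i\ge0$, so $\lambda_i$ measures the distance of agent $i$ from the freezing threshold. Lemma \ref{static}, applied on a finite dyadic grid, shows that for each fixed $\lambda_*>0$, whp,
\begin{equation}\label{count}
\begin{array}{ll}
\#\{i:\lambda_i\le\lambda\}\le CN\lambda&\mbox{for all }\lambda\ge\lambda_*,\\[2pt]
\#\{i:0<|v_i|\le\lambda\}\ge cN\lambda&\mbox{for all }\lambda\in[\lambda_*,1].
\end{array}
\end{equation}
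The constants do not depend on $\lambda_*$.

Put $\alpha_0=n_*/3$ and $\alpha_1=(n_*+\alpha)/2$. The matrix $J$ is singular when $\alpha<1$, and the next lemma replaces its nondegeneracy. The proof follows the scheme of \cite{RV}.

\begin{lem}\label{inv}
There are $\kappa,\delta>0$, depending only on $\alpha$, such that whp:
\begin{itemize}
\item[(a)] $\|X\|\le\kappa$, and $|Xx|\ge|x|/\kappa$ whenever $x$ has at most $\alpha_1N$ nonzero entries;
\item[(b)] $|(Jx)_{T'}|\ge|x|/\kappa$ whenever $x$ is supported on $T$, $|T|\le\delta N$, $T'\cap T=\emptyset$ and $|T'|\ge\alpha_0N$.
\end{itemize}
\end{lem}
\begin{proof}
For small $\beta>0$, the usual restricted isometry estimates \cite{V} give two facts whp. First, $|Xx|\ge|x|/2$ if $x$ has at most $\beta N$ nonzero entries. Second, every submatrix of $X$ with at most $\beta N$ rows and columns has norm at most $1/8$.

Call a vector spread if at least $\beta N$ of its entries have modulus at least $\beta/\sqrt N$. If $\beta$ is small, the first fact and $\|X\|\le C$ give $|Xx|\ge1/4$ for every unit vector $x$ that is not spread. The two facts together show that $Xx$ is spread for every unit vector with at most $\beta N$ nonzero entries.

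Let $x$ be spread, and let $Y_1,\dots,Y_k$ be independent copies of $\sum_j\xi_jx_j$, where the $\xi_j$ are independent and distributed as $\xi_1^1$. Each $Y_l$ is a sum of independent signed terms, so the Erd\H os--Littlewood--Offord inequality \cite{E} gives $\pr(|Y_l|\le r)\le C(r+N^{-1/2})$. If $\sum Y_l^2\le\varepsilon^2P$, then all but $\tau N$ of the $|Y_l|$ are at most $\varepsilon\sqrt{P/(\tau N)}$. For fixed $\tau$, fixed small $\varepsilon$ and large $N$, it follows that
\begin{equation}\label{sb}
\pr\Big(\sum_{l\le k}Y_l^2\le\varepsilon^2P\Big)\le2^k(C_\tau\varepsilon)^{k-\tau N}.
\end{equation}

For (a), the spread unit vectors with at most $\alpha_1N$ nonzero entries have an $\varepsilon$-net of size at most $2^N(5/\varepsilon)^{\alpha_1N}$. Apply (\ref{sb}) to the $P$ rows, with $\tau=(\alpha-\alpha_1)/2$. Outside the exceptional events above, the probability that one of these vectors has $|Xx|\le\varepsilon$ is at most $C^N\varepsilon^{P-(\tau+\alpha_1)N}$. This tends to zero if $\varepsilon$ is small.

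For (b), take $\tau=\alpha_0/3$ and $\delta\le\min(\beta,\tau)$. There are at most $3^N$ pairs $(T,T')$, and the unit sphere of $\R^T$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^{\delta N}$. For $x$ in the net, $Xx$ is independent of the columns in $T'$. Apply (\ref{sb}) to these columns, on the event that $Xx$ is spread. The union bound is $C^N\varepsilon^{\alpha_0N/3}$, which again tends to zero.
\end{proof}

Put $\Lambda=\{i:|v_i|\le\delta\}$. By Lemma \ref{static} we may decrease $\delta$ so that $\delta\le\alpha_0$ and, whp, $|\Lambda|+2\delta N\le\alpha_1N$. Two minimizers of $H$ have the same $Xm$ and can differ only on $\Lambda$, so $m$ is unique by (a). Apply (a) also to the restriction of a vector $x$ to $\Lambda$ and to its $\lceil\delta N\rceil$ largest other entries. We obtain
\begin{equation}\label{coer}
|x|\le C|Xx|+C|x_{\Lambda^c}|_1/\sqrt N\qquad\mbox{for all }x\in\R^N .
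\end{equation}

For a set $K$ with $\alpha_0N\le|K|\le\alpha_1N$, let $Q$ be the $K\times N$ matrix whose blocks on $K$ and $K^c$ are
\begin{equation}\label{Q}
J_{KK}^{-1}\qquad\mbox{and}\qquad-J_{KK}^{-1}J_{KK^c}.
\end{equation}
We need its off-diagonal entries to be evenly spread, even when $K$ depends on $X$. The convexification used for this is from \cite{MS}.

\begin{lem}\label{deloc}
There is $C_1=C_1(\alpha)$ such that for each $\varepsilon>0$, whp, all such $K$, all $S\subset K$ and all $T\subset\{1,\dots,N\}$ satisfy
$$
\sum_{i\in S,\ j\in T,\ i\ne j}Q_{ij}^2\le C_1\frac{|S||T|}N+\varepsilon N .
$$
\end{lem}
\begin{proof}
The sum is four times the average, over uniform subsets $I$, of the sum over $(S\cap I)\times(T\setminus I)$. We may thus assume that $S\cap T=\emptyset$.

Take a polynomial $\varphi$ within $\varepsilon<1$ of $\min(1/r,\kappa^2)$ on $[0,\kappa^2]$. Define $\tilde Q$ by replacing $J_{KK}^{-1}$ with $\varphi(J_{KK})$ in (\ref{Q}). On the convex set $\mathcal C=\{\|X\|\le\kappa\}$ we have $\|\tilde Q\|\le C$. Under Lemma \ref{inv}(a) we also have $\|Q-\tilde Q\|\le C\varepsilon$. It therefore suffices to bound $f(X)=\sum_{S\times T}\tilde Q_{ij}^2$.

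The function $f$ is the trace of a fixed polynomial in $X$, $X^\top$ and coordinate projections. On $\mathcal C$, for the Hilbert--Schmidt norm, its gradient is at most $C_\varepsilon\sqrt N$ and its Hessian at most $C_\varepsilon$. Hence $f+C_\varepsilon\|X\|_{HS}^2$ is convex and $O_\varepsilon(\sqrt N)$-Lipschitz on $\mathcal C$, and it extends to all matrices with these properties. Apply Talagrand's inequality \cite{T} to the extension, and Hoeffding's inequality to $\|X\|_{HS}^2$. The entries of $X$ are bounded by $P^{-1/2}$, so there is a number $f_0$ with
$$
\pr\big(X\in\mathcal C,\ |f-f_0|>\varepsilon N\big)\le6e^{-c_\varepsilon N^2}.
$$
For fixed $j$, exchangeability of the indices $i\in K\setminus\{j\}$ gives $\mathbb E[\tilde Q_{ij}^21_{\mathcal C}]\le C/N$. Thus $f_0\le C|S||T|/N+\varepsilon N$ for large $N$. A union bound over the at most $8^N$ triples $(K,S,T)$ finishes the proof, since $\varepsilon$ is arbitrary.
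\end{proof}

From now on the strategies are fixed and satisfy the above conclusions. Exchanging the two strategies of some agents, which preserves all the bounds, we assume $m_i\ge0$ and $v_i\ge0$ for every $i$.

After enlarging the probability space, the noise in (\ref{sde}) is $X^\top dM$. Here $M$ is the integral of $\sqrt{2\theta(y)}$ against a $P$-dimensional Wiener process. Put
$$
u=\tanh y-m,\qquad L(t)=-\int_0^tu\,ds,\qquad z=XL+M .
$$
Then (\ref{sde}) reads
\begin{equation}\label{yz}
y(t)=y(0)+tv+X^\top z(t).
\end{equation}
If $v_i>0$, then $m_i=1$ and $L_i$ is nonnegative and increasing. We shall use
$$
\Phi=\sum_i(|y_i|-m_iy_i),\qquad h=\sum_iv_i(1-\tanh y_i)=\frac d{dt}\ip vL .
$$
Note that $h\ge0$ and $|y_i|-m_iy_i\ge\max(d_i|y_i|,y_i^-)$, where $y_i^-=\max(-y_i,0)$.

\begin{lem}\label{apriori}
For all $t\ge1$,
$$
\E|z(t)|^2+\E|L(t)|^2+\int_0^t\E\Phi\,ds\le CNt,\qquad\E\ip v{L(t)}^2\le CN^2\log^2(1+t).
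$$
\end{lem}
\begin{proof}
Lemma \ref{static} gives $|v|\le\kappa\sqrt{H(m)}\le C\sqrt N$, so $h\le CN$. It\^o's formula, (\ref{yz}) and $r\tanh r\ge|r|-1$ yield
$$
\tfrac12\,d|z|^2\le\big(CN-\Phi-(1+t)h\big)dt+\ip z{dM}.
$$
This bounds $\E|z|^2$ and $\int\E\Phi$ for all $t\ge0$. The same inequality, applied to $|z|^2/(1+t)$, gives
$$
0\le\ip v{L(t)}\le CN\log(1+t)+\int_0^t\frac{\ip z{dM}}{1+s}.
$$
The stochastic integral has second moment at most $CN\log(1+t)$. Finally $XL=z-M$ and $|L_{\Lambda^c}|_1\le\ip vL/\delta$, so (\ref{coer}) bounds $\E|L|^2$.
\end{proof}

\begin{cor}\label{noinv}
Whp, from every starting point, $y(t)/t\to v\ne0$ and $t^{-1}\int_0^t\tanh y\,ds\to m$ in mean square as $t\to\infty$. Hence (\ref{sde}) has no invariant probability measure. If $\nu_i(t)$ converges weakly to a probability measure $\pi_i$, then $\int\tanh\,d\pi_i=m_i$.
\end{cor}
\begin{proof}
Use Lemmas \ref{static} and \ref{apriori} and (\ref{yz}). The event on which they hold does not depend on $R$.
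\end{proof}

\section{Convergence to the Stationary Laws}\label{conv}

Choose $\gamma_0=\gamma_0(\alpha)>0$ so that, for each fixed $\gamma\le\gamma_0$, whp,
$$
|B|\ge2\alpha_0N\qquad\mbox{and}\qquad\#\{i:\lambda_i<\gamma\}\le\delta N/2 .
$$
This is possible by Lemma \ref{static}. Recall the definition (\ref{D}) of $B$ and $D$.

\begin{teo}\label{main}
Let $\alpha>\alpha_c$ and $0<\gamma\le\gamma_0$, and assume (\ref{ass}). There are $c,C>0$ and $t_0\ge1$, depending only on $\alpha,\theta_\pm,R,\gamma$, with the following property. For each fixed $t_1>t_0$, whp, the bounds below hold for all $t\in[t_0,t_1]$.
\begin{itemize}
\item[i)] For any probability measures $\pi_i$ with $\int\tanh\,d\pi_i=m_i$,
$$
\frac1t\int_0^tD(s)\,ds\ \ge\ \frac1{2Nt}\sum_{i\in B}\int_0^t|\E\tanh y_i(s)-m_i|\,ds\ \ge\ c\,t^{-3/4}.
$$
\item[ii)] If $\theta$ is constant and the $\pi_i$ are given by (\ref{pi}), then
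$$
\frac1t\int_0^tD(s)\,ds\le C\,t^{-3/4}\qquad\mbox{and}\qquad D(t)\le C\,t^{-1/4}.
$$
\end{itemize}
\end{teo}

By Corollary \ref{noinv}, part i) applies to whatever limit laws the scores may have.

\subsection{Lower bound for state-dependent noise}

Fix a large $t$. By Lemma \ref{apriori} there is a constant $C_2$ such that
$$
\cT=\{s\in[t/4,t]:\E\Phi(s)\le C_2N\}
$$
misses at most a length $t/8$ of $[t/4,t]$. We first show that the accumulated bias $\E L$ is large in Euclidean norm. We then show that it cannot avoid the agents in $B$.

\begin{prop}\label{l2}
For each fixed $t\ge t_0$, whp, some $s\in\cT$ satisfies $|\E L(s)|\ge c\sqrt N\,t^{1/4}$.
\end{prop}
\begin{proof}
Let $\eta\in(0,1)$ be a small constant. The constants $c,C$ in this proof do not depend on $\eta$, while $t_0$ does. Suppose that
\begin{equation}\label{contra}
|\E L(s)|\le\eta^2\sqrt N\,t^{1/4}\qquad\mbox{for all }s\in\cT .
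\end{equation}
Put
$$
K=\{i:v_i\le\eta/\sqrt t\},\qquad S=\{i\in K:v_i>0\}.
$$
Then $B\subset K\subset\Lambda$, and (\ref{count}) gives $c\eta N/\sqrt t\le|S|\le C\eta N/\sqrt t$.

\emph{Step 1: the agents in $S$ hardly move.} By (\ref{contra}) and the Cauchy--Schwarz inequality, $\sum_S\E L_i\le C\eta^{5/2}N$ at every time in $\cT$. For $i\in S$, the quantity $\E L_i$ dominates the time integral of $\Pr(y_i<0)$. Using a time in $\cT\cap[3t/4,t]$, we find $s\in\cT\cap[t/4,3t/4]$ with
$$
\sum_{i\in S}\Pr(y_i(s)<0)\le C\eta^{5/2}N/t .
$$
All processes are now evaluated at this time $s$. By (\ref{yz}) and Lemma \ref{apriori}, $\E|y_K|^2\le CNt$. Hence $\sum_S\E y_i^-\le C\eta^{5/4}N$. Moreover $\E y=y(0)+sv+J\,\E L$, so $\sum_S\E y_i\le CNt^{-1/4}+C\eta^2N$. For large $t$ we conclude that
\begin{equation}\label{small}
\sum_{i\in S}(\E|y_i|+\E L_i)\le C\eta^{5/4}N .
\end{equation}

\emph{Step 2: the remaining variables.} Let $Y_j=y_j$ for $j\in K$ and $Y_j=L_j$ for $j\notin K$. Then $\E|Y|^2\le CNt$. We claim that
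\begin{equation}\label{Y1}
\E|Y|_1\le CNt^{1/6}\log t .
\end{equation}
The agents with $\lambda_j>t^{-1/6}$ contribute at most $t^{1/6}(\E\Phi+\E\ip vL)$, which is within the bound. There are at most $CNt^{-1/6}$ other agents. For them write $\E|Y_j|=\E Y_j+2\E Y_j^-$, and note that $\sum_j\E Y_j^-\le\E\Phi\le CN$. By (\ref{contra}),
$$
|\E Y|\le|y(0)|+s|v_S|+C|\E L|\le C\sqrt N\,t^{1/4}.
$$
The Cauchy--Schwarz inequality now gives (\ref{Y1}).

\emph{Step 3: the noise must go somewhere.} For $i\in K$ let $\chi_i$ be the $i$-th column of $X_KJ_{KK}^{-1}$. Then $1\le|\chi_i|\le\kappa$. From $M=z-XL$ and (\ref{yz}),
\begin{equation}\label{ident}
\ip{\chi_i}M=\sum_jQ_{ij}Y_j-L_i+\mbox{a nonrandom term},
\end{equation}
with $Q$ as in (\ref{Q}).

Let $\tau\le t/4$ be the stopping time at which $\int_0^\tau2\theta(y)=\theta_-t/2$. By L\'evy's theorem, $g=M(\tau)/\sqrt{\theta_-t/2}$ is a standard Gaussian vector. The variables $\psi_i=\tanh\ip{\chi_i}g$ are centered, and optional stopping gives $\E[\psi_i\ip{\chi_i}{M(s)}]\ge c\sqrt t$. Multiply (\ref{ident}) by $\psi_i$, take expectations and sum over $S$. Using $|Q_{ii}|\le\kappa^2$ and (\ref{small}), we get
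\begin{equation}\label{test}
c\eta N\le C\eta^{5/4}N+\sum_j\E|Y_j\Psi_j|,\qquad\Psi_j=\sum_{i\in S\setminus\{j\}}Q_{ij}\psi_i .
\end{equation}

Put $b_j^2=\sum_{i\in S\setminus\{j\}}Q_{ij}^2$. Each $\Psi_j$ is a centered, $\kappa b_j$-Lipschitz function of $g$. Let $T=\{j:b_j^2>2C_1|S|/N\}$. Lemma \ref{deloc} with $\varepsilon=t^{-2}$ gives $\sum_Tb_j^2\le2N/t^2$. By the Gaussian Poincar\'e inequality and $\E|Y|^2\le CNt$, the indices in $T$ contribute at most $CN/\sqrt t$ to the sum in (\ref{test}).

For $j\notin T$ we have $b_j\le Ct^{-1/4}$, and Gaussian concentration gives
$$
\E\big[\Psi_j^2;\ |\Psi_j|>t^{-1/4}\log t\big]\le Ct^{-2}.
$$
These indices thus contribute at most $t^{-1/4}\log t\;\E|Y|_1+CN/\sqrt t$. By (\ref{Y1}), inequality (\ref{test}) becomes
$$
c\eta\le C\eta^{5/4}+Ct^{-1/12}\log^2t .
$$
This is false if we fix $\eta$ small enough and then take $t_0$ large enough.
\end{proof}

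\begin{prop}\label{l1}
For $s\in\cT$, the vector $\ell=\E L(s)$ satisfies $\sqrt N|\ell|\le C|\ell_B|_1+CN\log t$.
\end{prop}
\begin{proof}
Let $F=\{i:v_i\ge\gamma\}$. Lemma \ref{apriori} gives $|\ell_F|_1\le CN\log t$. On $B$ we have $J\ell=\E y(s)-y(0)$, so
$$
|(J\ell)_B|_1\le\E\Phi(s)/\gamma+RN\le CN .
$$
Let $T$ consist of the agents outside $B\cup F$, the $\lfloor\delta N/4\rfloor$ agents of $B\cup F$ with largest $|\ell_i|$, and the $\lfloor\delta N/4\rfloor$ agents of $B$ with largest $|(J\ell)_i|$. Then $|T|\le\delta N$, $|B\setminus T|\ge\alpha_0N$, and
$$
|\ell_{T^c}|\le C\,\frac{|\ell_B|_1+N\log t}{\sqrt N},\qquad|(J\ell)_{B\setminus T}|\le C\sqrt N .
$$
Lemma \ref{inv}(b) gives $|\ell_T|\le\kappa|(J\ell_T)_{B\setminus T}|\le C\sqrt N+C|\ell_{T^c}|$, and the claim follows.
\end{proof}

\noindent Proof of Theorem \ref{main} i). For large $t$, the two propositions give a time $s\le t$ with $\sum_B|\E L_i(s)|\ge cNt^{1/4}$. Moreover
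$$
|\E L_i(s)|\le\int_0^t|\E\tanh y_i-m_i|\,ds'\le2\int_0^t|\nu_i(s')-\pi_i|\,ds' .
$$
Apply this at the finitely many times $2^kt_0\le t_1$. The integrals increase with $t$, so the bound extends to all of $[t_0,t_1]$.\hfill$\Box$

\subsection{Upper bound for constant noise}

Let $\theta$ be constant, and use (\ref{count}) with $\lambda_*=t_1^{-1/2}$. For $0<s\le t_1$ it implies
\begin{equation}\label{sum}
\sum_i\min(\lambda_i^{-2},s)=\int_{s^{-1/2}}^\infty\frac{2\,\#\{i:\lambda_i\le\lambda\}}{\lambda^3}\,d\lambda\le CN\sqrt s .
\end{equation}

Let $V_i(r)$ be $\log\cosh r-m_ir$ minus its infimum. Then
\begin{equation}\label{V}
\big|V_i(r)-(|r|-m_ir)\big|\le\log2,\qquad V_i(r)=\log(1+e^{-2r})\ \mbox{ if }d_i=0 .
\end{equation}
If $d_i>0$, it follows that $\int e^{-V_i/\theta}\le C/d_i$ and $\int r^2\,d\pi_i\le C/d_i^2$.

Regard $y$ as a function of $(t,z)$ through (\ref{yz}), and set $\mathcal V_t(z)=\sum_iV_i(y_i)$. This function is convex in $z$, and
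$$
dz=-\nabla\mathcal V_t(z)\,dt+dM,\qquad z(0)=0,\qquad\partial_t\mathcal V_t=-h .
$$
Let $p_t$ be the density of $z(t)$ on $\R^P$. We compare it with the probability density
$$
q_t=Z_t^{-1}\exp\Big(-\frac1\theta\Big(\mathcal V_t+\frac{|z|^2}{4t}\Big)\Big).
$$
Define
$$
\cH(t)=\theta\,\E\log\frac{p_t}{q_t},\qquad w=\nabla\mathcal V_t+\theta\nabla\log p_t,\qquad\cI(t)=\E\Big|w+\frac z{2t}\Big|^2 .
$$
Note that $w+z/(2t)=\theta\nabla\log(p_t/q_t)$. The Hessian of $-\log q_t$ is at least $1/(2\theta t)$, so the Bakry--\'Emery inequality \cite{BGL} gives
\begin{equation}\label{lsi}
0\le\cH(t)\le t\,\cI(t).
\end{equation}

\begin{lem}\label{entropy}
For $t>0$,
$$
t\cH(t)+\frac14\E|z(t)|^2+\int_0^t\big(s\cI-\cH+s\E h\big)ds=\theta\int_0^t\log\frac{Z_t}{Z_s}\,ds .
$$
\end{lem}
\begin{proof}
The drift of $z$ is smooth and bounded, with bounded derivatives. Hence $p_t$ has two-sided Gaussian bounds, and $\nabla\log p_t$ grows at most linearly for $t>0$ \cite{Sh}. This justifies the integrations by parts below.

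Put $\rho(t)=\E|z(t)|^2$ and
$$
\mathcal F=\cH-\theta\log Z_t=\E(\mathcal V_t+\theta\log p_t)+\frac\rho{4t}.
$$
From $\partial_tp_t=\mathrm{div}(p_tw)$ we get $\rho'=-2\E\ip zw$ and
$$
\mathcal F'=-\E|w|^2-\E h+\frac{\rho'}{4t}-\frac\rho{4t^2}=-\cI-\E h-\frac{\rho'}{4t}.
$$
So $(t\mathcal F+\rho/4)'=\mathcal F-t\cI-t\E h$. The Gaussian bounds show that $t\mathcal F+\rho/4\to0$ as $t\to0$, and we integrate.
\end{proof}

Both sides of this identity are of order $Nt$. We shall show that the leading terms cancel up to $O(N\sqrt t)$.

Fix $t\in[1,t_1]$, and now let $K=\{i:d_i>t^{-1/2}\}\subset\Lambda$. Let $\Pi$ be the orthogonal projection of $\R^P$ onto the orthogonal complement of the columns $X_i$, $i\in K$. Its rank is $k=P-|K|$. Write $z=z_1+z_2$ with $z_2=\Pi z$, so that $z_1=X_KJ_{KK}^{-1}(y-y(0))_K$. Put
$$
\bar Z_s=\int\exp\Big(-\frac1\theta\Big(\sum_{i\in K}V_i(y_i)+\frac{|z_2|^2}{4s}\Big)\Big)dz=\frac{(4\pi\theta s)^{k/2}}{\sqrt{\det J_{KK}}}\prod_{i\in K}\int e^{-V_i/\theta}.
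$$

\begin{lem}\label{part}
For $0<s\le t$ we have $0\le\log(\bar Z_s/Z_s)\le CN/\sqrt s$.
\end{lem}
\begin{proof}
The first inequality holds because $V_i\ge0$. For every $\lambda>0$, (\ref{count}) gives
\begin{equation}\label{logsum}
\sum_{i\in K,\ d_i\le\lambda}\log\frac\lambda{d_i}=\int_0^\lambda\#\{i\in K:d_i\le r\}\,\frac{dr}r\le CN\lambda .
\end{equation}

Suppose first that $s\le4/\delta^2$. Then (\ref{logsum}) with $\lambda=1$ yields $\bar Z_s\le(4\pi\theta s)^{k/2}e^{CN}$. Jensen's inequality under the Gaussian law yields $Z_s\ge(4\pi\theta s)^{P/2}e^{-CN}$. These two bounds suffice.

Let now $s>4/\delta^2$. We have
\begin{equation}\label{ratio}
\frac{Z_s}{\bar Z_s}=\mathbb E\exp\Big(-\frac1\theta\Big(\frac{|z_1|^2}{4s}+\sum_{i\notin K}V_i(y_i)\Big)\Big).
\end{equation}
Here $y_K$ has law $\bigotimes_K\pi_i$, and $z_2$ is an independent centered Gaussian vector with covariance $2\theta s\Pi$.

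Condition on $y_K$, and put $o=y(0)+X^\top z_1$. Then $|o|^2+|z_1|^2\le C(N+|y_K|^2)$. Let $S=\{i\notin K:v_i\le2/\sqrt s\}$. This is a subset of $\Lambda$, and $|S|\le CN/\sqrt s$. By Lemma \ref{inv}(a) there is a vector $\omega$ in the range of $\Pi$ with
$$
\ip{X_i}\omega=-o_i+\sqrt s\,1_S(i)\quad(i\in\Lambda\setminus K),\qquad|\omega|^2\le C(N\sqrt s+|y_K|^2).
$$

Put $r_i=\max(\sqrt s,sv_i/2)$, and consider the event that $|\ip{X_i}{z_2-\omega}|\le r_i$ for all $i\notin K$. By Theorem \ref{sidak} its probability is at least
$$
\exp\Big(-\frac{|\omega|^2}{4\theta s}-C\sum_{i\notin K}\frac s{r_i^2}\Big).
$$
For $i\notin K$ we have $s/r_i^2\le4s^{-1}\min(\lambda_i^{-2},s)$, so (\ref{sum}) bounds the sum by $CN/\sqrt s$. On this event we estimate $V_i(y_i)$ by (\ref{V}):
\begin{itemize}
\item If $i\in S$, then $0\le y_i\le4\sqrt s$ and $d_i\le s^{-1/2}$, so $V_i\le5$.
\item If $i\in\Lambda\setminus(K\cup S)$, then $d_i=0$ and $y_i\ge\sqrt s$, so $V_i\le e^{-2\sqrt s}$.
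\item If $i\notin\Lambda$, then $d_i=0$ and $y_i\ge s\delta/2-|\tilde o_i|$, where $\tilde o=o+X^\top\omega$. Distinguishing whether $|\tilde o_i|\le s\delta/4$, we get $V_i\le e^{-s\delta/2}+C\tilde o_i^2/s$.
\end{itemize}
The conditional expectation in (\ref{ratio}) is therefore at least $\exp(-CN/\sqrt s-C|y_K|^2/s)$.

It remains to average over $y_K$. Restrict to the event that $y_i\in[0,\sqrt s]$ for all $i\in K$ with $d_i\le s^{-1/2}$. For such $i$ we have $\pi_i([0,\sqrt s])\ge cd_i\sqrt s$. By (\ref{count}) and (\ref{logsum}), the event has probability at least $e^{-CN/\sqrt s}$. Conditionally on it, the mean of $|y_K|^2$ is at most $C\sum_K\min(d_i^{-2},s)\le CN\sqrt s$. Jensen's inequality completes the proof.
\end{proof}

\begin{lem}\label{spread}
$\displaystyle\E|z_2(t)|^2\ge2\theta kt-2\int_0^ts\,\E h\,ds-CN\sqrt t$.
\end{lem}
\begin{proof}
Let $M_i=\ip{\Pi X_i}M$. This is a Brownian motion with variance rate at most $2\theta$, and it vanishes for $i\in K$. Thus
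$$
\E|z_2|^2=2\theta kt+\E|\Pi XL|^2+2\sum_{i\notin K}\E[L_i(t)M_i(t)].
$$
Put $\varsigma_i=\sup_{s\le t}(-M_i(s)-sv_i)\ge0$. Standard estimates for Brownian motion with drift give $\E\varsigma_i^2\le C\min(t,v_i^{-2})$. Hence $\E|\varsigma_{K^c}|^2\le CN\sqrt t$ by (\ref{sum}). By the martingale property,
\begin{align*}
\E[L_i(t)M_i(t)]&=\E\int_0^t(1-\tanh y_i)M_i\,ds\\
&\ge-\E\int_0^tsv_i(1-\tanh y_i)\,ds-\E[\varsigma_i(L_i(t)+td_i)].
\end{align*}

We have $t^2\sum_{i\notin K}d_i^2\le CN\sqrt t$ by (\ref{count}). Next apply (\ref{coer}) to the vector $x$ with $x_{K^c}=L_{K^c}$ and $Xx=\Pi XL$. With Lemma \ref{apriori}, this gives
$$
\E|L_{K^c}|^2\le C\,\E|\Pi XL|^2+CN\log^2(1+t).
$$
By Young's inequality, $2\sum_{i\notin K}\E[\varsigma_i(L_i+td_i)]\le\E|\Pi XL|^2+CN\sqrt t$. The lemma follows.
\end{proof}

\begin{prop}\label{key}
For $1\le t\le t_1$,
$$
t\cH(t)+\E|z_1(t)|^2+\int_1^ts(\cI+\E h)\,ds\le CN\sqrt t .
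$$
\end{prop}
\begin{proof}
By Lemma \ref{part}, $\log(Z_t/Z_s)\le\frac k2\log(t/s)+CN/\sqrt s$. So the right side in Lemma \ref{entropy} is at most $\theta kt/2+CN\sqrt t$. Inserting Lemma \ref{spread}, we obtain
$$
t\cH(t)+\frac14\E|z_1(t)|^2+\int_0^t\Big(s\cI-\cH+\frac s2\E h\Big)ds\le CN\sqrt t .
$$
All terms are nonnegative by (\ref{lsi}). Thus $\cH(s)\le CN/\sqrt s$ for every $s\in[1,t_1]$. Adding $\int_1^t\cH\,ds\le CN\sqrt t$ proves the claim.
\end{proof}

Pinsker's inequality would turn the bound on $\cH$ into the exponent $1/4$ only. To reach $3/4$ we use $\cI$.

\begin{prop}\label{stein}
For $2\gamma^{-2}\le t\le t_1$,
$$
\sum_{i\in B}|\nu_i(t)-\pi_i|^2\le C\big(\cI(t)+\E h(t)+Nt^{-3/2}\big).
$$
\end{prop}
\begin{proof}
For these $t$ we have $B\subset K$. For $i\in B$ put $\Delta_i=|\nu_i(t)-\pi_i|$, and choose a Borel set $O_i$ with $\nu_i(t)(O_i)-\pi_i(O_i)=\Delta_i$. The function
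$$
f_i(r)=\frac1\theta\,e^{V_i(r)/\theta}\int_{-\infty}^r\big(\pi_i(O_i)-1_{O_i}\big)e^{-V_i/\theta}
$$
solves $V_i'f_i-\theta f_i'=1_{O_i}-\pi_i(O_i)$. It satisfies $|f_i|\le C$, by (\ref{V}) and $d_i\ge\gamma$. For $r>0$ one sees this by writing the integral as minus the integral over $[r,\infty)$.

Now let $\chi_i$ be the $i$-th column of $X_\Lambda J_{\Lambda\Lambda}^{-1}$. Since $\nabla\mathcal V_t=Xu$, an integration by parts in the direction $\chi_i$ gives
$$
\Delta_i=\E\big[f_i(y_i)\ip{\chi_i}{w-Xu_{\Lambda^c}}\big].
$$
Set $\Psi=\sum_B\Delta_if_i(y_i)\chi_i$. This is a function of $z_1$, and $|\Psi|\le C|\Delta|$. We have
$$
|\Delta|^2=\E\Big\langle\Psi,\ \Big(w+\frac z{2t}\Big)-Xu_{\Lambda^c}-\frac{z_1}{2t}-\frac{z_2}{2t}\Big\rangle .
$$
Note that $|u_{\Lambda^c}|^2\le2h/\delta$. By Proposition \ref{key}, the first three terms contribute at most
$$
C|\Delta|\big(\sqrt{\cI}+\sqrt{\E h}+\sqrt N\,t^{-3/4}\big).
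$$

For the last term we use the variational inequality for relative entropy. We bound $q_t$ by $Z_t^{-1}$ times the integrand of $\bar Z_t$, and integrate the Gaussian variable $z_2$ first. For every $\tau>0$ this gives
$$
-\tau\,\E\ip\Psi{z_2}\le\frac{\cH(t)}\theta+\log\int e^{-\tau\ip\Psi{z_2}}q_t\,dz\le\frac{\cH(t)}\theta+\log\frac{\bar Z_t}{Z_t}+Ct\tau^2|\Delta|^2 .
$$
The first two terms on the right are at most $CN/\sqrt t$. Optimizing over $\tau$ yields $-\E\ip\Psi{z_2}\le C|\Delta|\sqrt N\,t^{1/4}$. After division by $2t$, this is again of the required size.
\end{proof}

\noindent Proof of Theorem \ref{main} ii). Propositions \ref{key} and \ref{stein}, together with $D\le1$ at bounded times, give $\int_1^tsD(s)^2ds\le C\sqrt t$. Hence $\int_{r/2}^rD\,ds\le Cr^{1/4}$ for $2\le r\le t_1$. Summing over $r=t,t/2,t/4,\dots$ proves the first bound.

For the second, the $y_K$-marginal of $q_t$ is at most $\bar Z_t/Z_t$ times $\bigotimes_K\pi_i$. So the relative entropy of the law of $y_K(t)$ with respect to this product is at most $\cH(t)/\theta+\log(\bar Z_t/Z_t)\le CN/\sqrt t$. Superadditivity of relative entropy and Pinsker's inequality give $\sum_K|\nu_i(t)-\pi_i|^2\le CN/\sqrt t$. Taking $t_0\ge2\gamma^{-2}$, we get $D(t)\le Ct^{-1/4}$.\hfill$\Box$

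\subsection{Waiting time}

Define the waiting time for accuracy $\varepsilon$ by
$$
T_N(\varepsilon)=\inf\Big\{t\ge t_0:\ \frac1t\int_0^tD(s)\,ds\le\varepsilon\Big\}.
$$

\begin{cor}\label{wait}
Under the assumptions of Theorem \ref{main} i), for each fixed small $\varepsilon>0$, whp $T_N(\varepsilon)\ge c\,\varepsilon^{-4/3}$. Under those of Theorem \ref{main} ii), whp also $T_N(\varepsilon)\le C\varepsilon^{-4/3}$.
\end{cor}
\begin{proof}
Apply Theorem \ref{main} with $t_1$ a large multiple of $\varepsilon^{-4/3}$.
\end{proof}

\begin{cor}\label{norate}
Under the assumptions of Theorem \ref{main} i), let $f$ be a bounded measurable function, independent of $N$, with $f(t)=o(t^{-3/4})$. Then whp the inequality $D(t)\le f(t)$ fails for some $t$. This applies in particular to $f(t)=C'(1+t)^{-\beta}$, for any $C'$ and any $\beta>3/4$.
\end{cor}
\begin{proof}
We have $\int_0^tf=o(t^{1/4})$. This contradicts Theorem \ref{main} i) at a large fixed $t$.
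\end{proof}

\section{Conclusions}\label{concl}

In the asymmetric phase, the polynomial convergence proposed in \cite{O} cannot hold for the whole vector of scores. For single agents away from the freezing threshold, and for initial scores of bounded mean square, no noise intensity bounded above and below gives an exponent better than $3/4$ uniformly in $N$. Constant noise attains this exponent in time average. The corresponding waiting time is of order $\varepsilon^{-4/3}$, with constants that do not depend on the number of agents.

The sharp rate is proved for averages over $[0,t]$. At an individual time we have only the upper bound $Ct^{-1/4}$. We have not proved the upper bound for state-dependent noise, nor followed the constants as $\alpha\downarrow\alpha_c$. All the results concern equation (\ref{sde}), and we make no claim about the discrete game.

\section{Appendix}

We state the two quoted results that are least standard, in the form used above.

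\begin{teo}[Oymak and Tropp, {\cite[Theorem II]{OT}}]\label{OTthm}
Let $\Xi$ be a $d\times n$ matrix with independent symmetric entries of variance one and uniformly bounded fifth moments. Suppose that $d/n$ tends to a positive finite limit. Let $T$ be a nonempty closed subset of the unit ball of $\R^n$, and put
$$
\mathcal E=\mathbb E\min_{x\in T}\big(\sqrt d\,|x|+\ip gx\big),
$$
where $g$ is a standard Gaussian vector. Assume that $\mathcal E\ge\varrho\sqrt d$ for a fixed $\varrho>0$. Then for each $\varepsilon>0$, with probability tending to one, $\min_T|\Xi x|\ge(1-\varepsilon)\mathcal E$. If $T$ is convex, then also $\min_T|\Xi x|\le(1+\varepsilon)\mathcal E$ with probability tending to one.
\end{teo}

\begin{teo}[\v Sid\'ak \cite{Si}, combined with a Gaussian shift]\label{sidak}
Let $g$ be a centered Gaussian vector with covariance $\sigma^2$ times the identity. For any vectors $\omega,x_i$ and positive numbers $r_i$,
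$$
\pr\big(|\ip{x_i}{g-\omega}|\le r_i\mbox{ for all }i\big)\ge e^{-|\omega|^2/(2\sigma^2)}\prod_i\pr\big(|\ip{x_i}g|\le r_i\big).
$$
\end{teo}

The case $\omega=0$ is \v Sid\'ak's inequality. The general case follows from a change of variables, the symmetry of the event and $\cosh\ge1$.

\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, Birkh\"auser, 2005.
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{BB} S. Banerjee, B. Brown, Dimension-free local convergence and perturbations for reflected Brownian motions, arXiv:2009.12937.
\bibitem{CM} D. Challet, M. Marsili, Phase transition and symmetry breaking in the Minority Game, Phys. Rev. E 60 (1999), R6271.
\bibitem{CMZ} D. Challet, M. Marsili, R. Zecchina, Statistical mechanics of systems with heterogeneous agents: minority games, Phys. Rev. Lett. 84 (2000), 1824.
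\bibitem{CZ} D. Challet, Y.-C. Zhang, Emergence of cooperation and organization in an evolutionary game, Physica A 246 (1997), 407--418.
\bibitem{E} P. Erd\H os, On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. 51 (1945), 898--902.
\bibitem{MC} M. Marsili, D. Challet, Continuum time limit and stationary states of the Minority Game, Phys. Rev. E 64 (2001), 056138.
\bibitem{MS} M. Meckes, S. Szarek, Concentration for noncommutative polynomials in random matrices, Proc. Amer. Math. Soc. 140 (2012), 1803--1813.
\bibitem{O} M. Ortisi, Polynomial rate convergence to an invariant measure for the continuum time limit of the Minority Game, arXiv:0706.3114.
\bibitem{OT} S. Oymak, J. A. Tropp, Universality laws for randomized dimension reduction, with applications, Inf. Inference 7 (2018), 337--446; arXiv:1511.09433.
\bibitem{RV} M. Rudelson, R. Vershynin, Smallest singular value of a random rectangular matrix, Comm. Pure Appl. Math. 62 (2009), 1707--1739.
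\bibitem{Sh} S.-J. Sheu, Some estimates of the transition density of a nondegenerate diffusion Markov process, Ann. Probab. 19 (1991), 538--561.
\bibitem{Si} Z. \v Sid\'ak, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967), 626--633.
\bibitem{St} C. Stein, \emph{Approximate Computation of Expectations}, IMS, 1986.
\bibitem{T} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IH\'ES 81 (1995), 73--205.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, Proc. COLT 2015.
\bibitem{Ve} A. Yu. Veretennikov, On polynomial mixing bounds for stochastic differential equations, Stochastic Process. Appl. 70 (1997), 115--127.
\bibitem{V} R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027.
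\end{thebibliography}

\end{document}
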